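\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{ls}{Line Search}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\oo}[1]{\left]#1\right[}

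\title[Sharp Acceptance Conditions for Primal-dual Line Search]{Sharp Acceptance Conditions for Primal-dual Line Search in Splitting Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the primal-dual line search of Atenas, Brice\~no-Arias, Guerrero, and Rold\'an can be relaxed. We consider searches which restart from a fixed step-size $\tau$ and bound the variation of the continuous operator by a continuous function of three residual norms. For small step-sizes, the test is assumed to be no stricter than the original one with some tolerance. An explicit quadratic form marks the limit of this class. Tests which stay below it by a margin converge under the original continuity assumptions. If a test exceeds its positive part at a single point, then the algorithm has an attracting cycle on a finite-dimensional, strongly monotone, Lipschitzian problem. For a nonzero linear operator, we then prove that the original method converges on all finite-dimensional problems satisfying its local boundedness assumption if and only if $\tau\le\chi(\theta)$, where $\tau<\chi(\theta)$ is the known sufficient condition. In particular, the $4/3$ enlargement of the Chambolle--Pock step-size condition is lost entirely under this line search. Without the cocoercive term, the bound is already sharp for convex programs with nonlinear compositions.
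\end{abstract}
\maketitle

\section{Introduction}

This article concerns line search methods for the following inclusion, posed in \cite{ABGR}.

\begin{pro}\label{pro:main}
Let $A$ and $B$ be maximally monotone operators on real Hilbert spaces $\Hi$ and $\G$, respectively. Let $L\colon\Hi\to\G$ be linear and bounded, let $C\colon\Hi\to\Hi$ be $\beta$-cocoercive, and let $X\subset\Hi$ be nonempty, closed, and convex. Let $D$ be single-valued and continuous on $\dom A\cup X$, with $A+D$ maximally monotone. Find a point of the set $\bm Z$, assumed nonempty, of all $(x,u)\in X\times\G$ such that
\[
0\in Ax+Cx+Dx+L^*u\quad\text{and}\quad 0\in B^{-1}u-Lx.
\]
\end{pro}

When $\G=\{0\}$, this problem is solved by the method of Tseng \cite{Tseng} if $C=0$, and by the forward-backward-half-forward method \cite{BD} in general. Both reduce the step-size until the variation of $D$ is dominated by the primal displacement. A test of this kind is used in a primal-dual method in \cite{ADTT}. Atenas, Brice\~no-Arias, Guerrero, and Rold\'an \cite{ABGR} treat the full problem with a weaker test. Given $\theta,\gamma\in\oo{0,1}$, they accept the first $\alpha\in\{\tau,\tau\gamma,\tau\gamma^2,\ldots\}$ such that
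\begin{equation}\label{e:test}
\alpha^2\|Dz-Dx\|^2\le\theta^2\big(\|z-x\|^2+\|R\|^2\big),
\end{equation}
where $x$ is the current point, $z$ is the trial point, and $R$ is a dual residual. Their convergence theorem requires $\tau<\chi(\theta)$, where $\chi(\theta)$ is the positive solution to
\begin{equation}\label{e:chi}
\theta^2+\frac{\chi}{2\beta}+\chi^2\|L\|^2=1.
\end{equation}
They attribute the speed of their method to its larger step-sizes, and in their experiments the accepted step-sizes reach the cap $\tau$. This raises two questions: can the cap be increased, and can \eqref{e:test} be weakened further?

The case $C=D=0$ and $X=\Hi$ suggests that there is room for improvement. The method is then that of Chambolle and Pock \cite{CP}. If $A$ and $B$ are subdifferentials, its classical condition $\tau^2\|L\|^2<1$ can be replaced by $\tau^2\|L\|^2<4/3$, and this constant is optimal \cite{BUG,HMXY,LY}. When $D=0$, $X=\Hi$, and $C\ne0$, one obtains the method of Condat and V\~u \cite{Condat,Vu}. For related three-operator schemes, enlarged regions are given in \cite{LY} and a limitation is found in \cite{DY}. Sharp parameter ranges for reflected and golden ratio methods are studied in \cite{Shehu,STV}. These counterexamples use constant step-sizes. We are not aware of a matching lower bound for \eqref{e:chi}, or of a result which delimits a whole class of primal-dual tests.

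We consider all the tests of the form
\begin{equation}\label{e:gentest}
\alpha^2\|Dz-Dx\|^2\le\Phi_\alpha\big(\|z-x\|,\|L(z-x)\|,\|R\|\big),
\end{equation}
where each $\Phi_\alpha$ is continuous and, for small $\alpha$, the test is no stricter than \eqref{e:test} for some $\theta$. The search restarts from $\tau$ at each iteration, as in \cite[Theorem~3.7]{ABGR}. The limit of this class is
\begin{equation}\label{e:star}
\Phi^\star_\alpha(s,t,r)=\Big(1-\frac{\alpha}{2\beta}\Big)s^2-\alpha^2t^2+r^2.
\end{equation}
Tests which stay below $\Phi^\star$ by a margin converge for every $\tau$, under the continuity assumptions of \cite{ABGR} (Theorem~\ref{teo:conv}). This half adapts known arguments: $\Phi^\star$ expresses the relative error criterion of Solodov and Svaiter \cite{SS}.

Our main result is the converse (Theorem~\ref{teo:cycle}). Fix $\beta$ and $\|L\|>0$. If $\Phi_\alpha>\max\{0,\Phi^\star_\alpha\}$ for one trial step-size at one point, then there is a finite-dimensional, strongly monotone, Lipschitzian problem on which an open set of initial points is attracted to a cycle. It follows that the weight of $\|R\|^2$ in \eqref{e:test} cannot exceed $1$, however small $\tau$ is, and that $\chi(\theta)$ cannot be increased for any choice of $\theta$, $\gamma$, $\beta$, and $\|L\|>0$.

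We also settle the critical value in finite dimensions. If $L\neq0$ and the local boundedness assumption of \cite{ABGR} holds, the method converges for $\tau=\chi(\theta)$, although its Lyapunov estimate no longer controls the primal displacement. Thus $\tau\le\chi(\theta)$ is the exact condition in that setting (Theorem~\ref{teo:iff}). For $C=0$, the same threshold is sharp within the class of convex programs of \cite[Section~4]{ABGR} (Theorem~\ref{teo:opt}).

Disproving convergence by interpolating operators along a cycle is an established technique \cite{GDT,LRP,RTBG}. The difficulty here is that monotonicity links consecutive iterations, which is the source of the factor $4/3$. We break this link by inserting many short steps after each long one. They reverse the sign of the dual variable with almost no loss of norm, while the primal variable hardly moves. The reversal is a half-turn in a space of twice the dimension, a device familiar from discrete geometry \cite{BezCon}. An additional strongly convex block then forces the line search to select exactly these step-sizes.

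Section~\ref{sec:not} collects the tools that we need. Section~\ref{sec:main} contains the results for Problem~\ref{pro:main}, Section~\ref{sec:opt} treats convex programs, and Section~\ref{sec:con} concludes. Two auxiliary constructions are verified in the Appendix.

\section{Notation and Preliminaries}\label{sec:not}

We follow the notation of \cite{BC}. In particular, $J_A=(\id+A)^{-1}$ and $P_X$ is the projector onto $X$. We allow $\beta=+\infty$, in which case $C$ is constant and $1/\beta=0$. The complexification $\E_{\mathbb C}=\E\oplus i\E$ of a Euclidean space $\E$ is regarded as a real Euclidean space. Thus $\scal{\omega p}{\omega'p'}=\re(\omega\overline{\omega'})\scal{p}{p'}$ for $p,p'\in\E$ and $\omega,\omega'\in\mathbb C$.

In the context of Problem~\ref{pro:main}, the operator
\[
\bm A\colon(x,u)\mapsto\big((A+C+D)x+L^*u\big)\times\big(B^{-1}u-Lx\big)
\]
is maximally monotone \cite[Corollary~25.5]{BC}. Hence its graph is sequentially closed in the weak-strong topology \cite[Proposition~20.38]{BC}. The following assumptions are taken from \cite[Theorem~3.7]{ABGR}.
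\begin{enumerate}[label=\textup{(H\arabic*)}]
\item\label{H1} For every $x\in X$, $D$ is bounded on the intersection of $\dom A$ with some neighborhood of $P_{\overline{\dom}A}x$.
\item\label{H2} $Dx_k-Dy_k\to0$ whenever $(x_k)$ is a weakly convergent sequence in $X$, $(y_k)$ lies in $\dom A$, and $x_k-y_k\to0$.
\end{enumerate}
In finite dimensions, \ref{H2} follows from the continuity of $D$. We shall also use that, for a maximally monotone operator $A$ and fixed $x$ and $y$,
\begin{equation}\label{e:res}
\alpha\mapsto\alpha^{-1}\|x-J_{\alpha A}(x-\alpha y)\|\quad\text{is nonincreasing on }\oo{0,+\infty};
\end{equation}
see \cite[Lemma~2.1]{ABGR}.

A set of pairs is \emph{strictly monotone} if $\scal{p-p'}{a-a'}>0$ for any two distinct elements $(p,a)$ and $(p',a')$. The next lemma is a variant of a standard use of Kirszbraun's theorem.

\begin{lem}\label{l:ext}
Let $\E$ be a Euclidean space, let $\{(p_i,a_i)\}_i\subset\E\times\E$ be finite and strictly monotone, and let $\sigma>0$. There is a strongly monotone Lipschitzian operator $F\colon\E\to\E$ such that $Fp=a_i+\sigma(p-p_i)$ in a neighborhood of each $p_i$.
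\end{lem}

\begin{proof}
Define $F$ by this formula on a union $U$ of small disjoint closed balls centered at the points $p_i$. If the radii are small enough, $F$ is $c$-strongly monotone and $M$-Lipschitzian on $U$ for some $0<c\le M$. Then $\id-(c/M^2)F$ is Lipschitzian on $U$ with constant $(1-c^2/M^2)^{1/2}<1$. By Kirszbraun's theorem, it has an extension $Q$ to $\E$ with the same constant. Take $F=(M^2/c)(\id-Q)$.
\end{proof}

\section{Main Results}\label{sec:main}

Fix $\tau>0$ and $\gamma\in\oo{0,1}$, set $\T=\{\tau\gamma^k\mid k\in\N\}$, and write $\Lambda=\|L\|$. The \emph{trial} at $\bm x=(x,w)\in X\times\G$ with step-size $\alpha>0$ consists of
\begin{equation}\label{e:trial}
\begin{gathered}
q=J_{\alpha B^{-1}}(w+\alpha Lx),\qquad z=J_{\alpha A}\big(x-\alpha(L^*q+Cx+Dx)\big),\\
v=z-x,\qquad R=w-q,\qquad e=\alpha(Dz-Dx).
\end{gathered}
\end{equation}
Its outcome is $T_\alpha\bm x=\big(P_X(z-e),\,q+\alpha Lv\big)$. A \emph{test} is a family $\Phi=(\Phi_\alpha)_{\alpha\in\T}$ of continuous real functions on
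\[
\Omega=\{(s,t,r)\in\left[0,+\infty\right[^3\mid t\le\Lambda s\}.
\]

\begin{ls}\label{ls}
Given a test $\Phi$ and $\bm x\in X\times\G$, return the largest $\alpha\in\T$ for which the trial \eqref{e:trial} satisfies $\|e\|^2\le\Phi_\alpha(\|v\|,\|Lv\|,\|R\|)$.
\end{ls}

\begin{algo}\label{algo}
Let $\bm x_0=(x_0,w_0)\in X\times\G$. For every $n\in\N$, let $\tau_n$ be the output of Line Search~\ref{ls} at $\bm x_n=(x_n,w_n)$, and set $\bm x_{n+1}=T_{\tau_n}\bm x_n$. The accepted trial is denoted by $(q_n,z_n,v_n,R_n,e_n)$.
\end{algo}

For $\Phi_\alpha(s,t,r)=\theta^2(s^2+r^2)$, this is Algorithm~3.1 of \cite{ABGR} with its line search. Indeed, our $w_n$ and $q_n$ are the vectors denoted there by $u_n+\tau_{n-1}Lv_n$ and $u_{n+1}$.

\begin{prop}\label{p:des}
For the trial \eqref{e:trial}, set $\bm z=(z,q)$, $\bm x^+=(z-e,q+\alpha Lv)$, $b=R/\alpha+Lx$, and $\Gamma=\Phi^\star_\alpha(\|v\|,\|Lv\|,\|R\|)-\|e\|^2$. Then the following hold.
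\begin{enumerate}
\item\label{p:des1} $b\in B^{-1}q$ and $\big((e-v)/\alpha+Cz-Cx,\ R/\alpha-Lv\big)\in\bm A\bm z$.
\item\label{p:des2} If $\bm y=(y,u)$ and $\bm y^*=(y^*,u^*)\in\bm A\bm y$, then $\scal{b-u^*-Ly}{q-u}\ge0$ and
\[
\|\bm x^+-\bm y\|^2\le\|\bm x-\bm y\|^2-\Gamma-2\alpha\scal{b-u^*-Ly}{q-u}-2\alpha\scal{\bm y^*}{\bm z-\bm y}.
\]
\item\label{p:des3} If $\bm y\in\bm Z$, then $\|T_\alpha\bm x-\bm y\|^2\le\|\bm x-\bm y\|^2-\Gamma-\|T_\alpha\bm x-\bm x^+\|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{p:des1}: By \eqref{e:trial}, $b\in B^{-1}q$ and $a:=(e-v)/\alpha-L^*q-Cx\in(A+D)z$.

\ref{p:des2}: The first claim holds because $u^*+Ly\in B^{-1}u$. We have
\[
\|\bm x^+-\bm y\|^2-\|\bm x-\bm y\|^2=\|\bm x^+-\bm z\|^2-\|\bm x-\bm z\|^2-2\scal{\bm x-\bm x^+}{\bm z-\bm y},
\]
where $\bm x^+-\bm z=(-e,\alpha Lv)$, $\bm x-\bm z=(-v,R)$, and $\bm x-\bm x^+=\alpha(a+Cx+L^*q,\,b-Lz)$. Set $a'=y^*-Cy-L^*u\in(A+D)y$. Then
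\[
\scal{\alpha^{-1}(\bm x-\bm x^+)-\bm y^*}{\bm z-\bm y}=\scal{a-a'}{z-y}+\scal{Cx-Cy}{z-y}+\scal{b-u^*-Ly}{q-u}.
\]
The first term on the right is nonnegative. The second is at least $-\|v\|^2/(4\beta)$, by cocoercivity and Young's inequality. The estimate follows.

\ref{p:des3}: Take $\bm y^*=0$ in \ref{p:des2} and use that $T_\alpha\bm x$ is the projection of $\bm x^+$ onto $X\times\G$.
\end{proof}

The next proposition carries two arguments of \cite{ABGR} over to general tests.

\begin{prop}\label{p:clu}
Suppose that \ref{H1} holds and that, for some $\varepsilon\in\oo{0,1}$,
\begin{equation}\label{e:low}
\Phi_\alpha(s,t,r)\ge\varepsilon(s^2+r^2)\quad\text{on }\Omega\text{, for all sufficiently small }\alpha\in\T.
\end{equation}
Then Line Search~\ref{ls} terminates. Suppose, in addition, that $\inf_n\tau_n>0$ or \ref{H2} holds. If $\bm x_n\rightharpoonup\bar{\bm x}$ and $(v_n,R_n,e_n)\to0$ along a subsequence, then $\bar{\bm x}\in\bm Z$.
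\end{prop}

\begin{proof}
By \cite[Proposition~3.3]{ABGR}, under \ref{H1} the search with the test \eqref{e:test} terminates for every $\theta\in\oo{0,1}$ and every first trial step-size. Taking $\theta^2=\varepsilon$ and a small first trial in $\T$ gives the first claim.

For the second claim, we work along the subsequence and note that $\bar{\bm x}\in X\times\G$. If $\tau_n\not\to0$, the result follows from Proposition~\ref{p:des}\ref{p:des1} and the closedness of $\gra\bm A$. Otherwise, for large $n$, the trial with step-size $\tilde\tau_n=\tau_n/\gamma$ was rejected. Marking it by tildes, we have $\|\tilde e_n\|^2>\varepsilon(\|\tilde v_n\|^2+\|\tilde R_n\|^2)$. By \eqref{e:res} and the nonexpansiveness of the resolvent,
\[
\|\tilde R_n\|\le\|R_n\|/\gamma\to0,\qquad\|\tilde v_n\|\le\|v_n\|/\gamma+\tilde\tau_n\Lambda\|\tilde R_n-R_n\|\to0.
\]
Hence \ref{H2} gives $\tilde e_n/\tilde\tau_n\to0$, and therefore $(\tilde v_n,\tilde R_n)/\tilde\tau_n\to0$. We conclude by applying Proposition~\ref{p:des}\ref{p:des1} to the rejected trials.
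\end{proof}

\begin{teo}\label{teo:conv}
In the context of Problem~\ref{pro:main}, suppose that \ref{H1} and \eqref{e:low} hold, and that
\[
\Phi_\alpha(s,t,r)\le\Phi^\star_\alpha(s,t,r)-\varepsilon(s^2+r^2)\quad\text{on }\Omega\text{, for every }\alpha\in\T.
\]
If $\inf_n\tau_n>0$ or \ref{H2} holds, then $(x_n,w_n)$ and $(x_n,q_n)$ converge weakly to the same point of $\bm Z$.
\end{teo}

\begin{proof}
By Proposition~\ref{p:des}\ref{p:des3}, $(\bm x_n)$ is Fej\'er monotone with respect to $\bm Z$ and $\sum_n(\|v_n\|^2+\|R_n\|^2)<+\infty$. Moreover, $\|e_n\|^2\le\|v_n\|^2+\|R_n\|^2$. By Proposition~\ref{p:clu}, every weak sequential cluster point is in $\bm Z$. The result follows from \cite[Theorem~5.5]{BC} and $q_n=w_n-R_n$.
\end{proof}

\begin{rem}\label{r:best}
Theorem~\ref{teo:conv} covers \eqref{e:test} when $\tau<\chi(\theta)$. For every $\tau>0$ and $\theta\in\oo{0,1}$, it also covers the test
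\begin{equation}\label{e:best}
\alpha^2\|Dz-Dx\|^2+\alpha^2\|L(z-x)\|^2+\frac{\alpha}{2\beta}\|z-x\|^2\le\theta^2\big(\|z-x\|^2+\|R\|^2\big).
\end{equation}
As in \cite{MP}, the norm of $L$ is not needed here. The functions which define \eqref{e:best} increase to $\Phi^\star$ as $\theta\uparrow1$.
\end{rem}

We now turn to the converse. It rests on two lemmas, which are proved in the Appendix. The first one provides the geometry of the cycle. For an $N$-periodic sequence $(p_n)$ and indices $n\not\equiv n'\pmod N$, we write $\Delta p=p_n-p_{n'}$.

\begin{lem}\label{l:cycle}
Let $\ell,s,r,\eta_0>0$ and $\nu>r^2/s^2$. There exist a Euclidean space $\E$, an orthogonal map $S$ on $\E$, integers $N\ge3$ and $m\ge0$, a number $\omega\in\mathbb C$ with $\re\omega>1$, and $N$-periodic sequences $p_n=S^np_0$, $q_n=S^nq_0$, $w_n=S^nw_0$ such that, with $d_n=p_{n+1}-p_n$, the following hold.
\begin{enumerate}
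\item\label{l:c1} $\big|\|d_n\|-s\big|<\eta_0$ and $\big|\|w_n-q_n\|-r\big|<\eta_0$.
\item\label{l:c2} For all $n\not\equiv n'$,
\[
\scal{\Delta w-\Delta q+\ell\Delta p}{\Delta q}>0\quad\text{and}\quad(\nu-\ell^2)\|\Delta d\|^2-2\ell\scal{\Delta q}{\Delta p+\Delta d}>0.
\]
\item\label{l:c3} $q_n+\ell d_n=\omega^mw_{n+1}$. The points $q_{n,j}=\omega^jw_n\in\E_{\mathbb C}$, for $0\le n<N$ and $0\le j<m$, are pairwise distinct, and $\scal{(\omega-1)q_{n,j}}{q_{n,j}-q_{n'}}>0$ for every $n'$.
\end{enumerate}
\end{lem}

The second lemma allows us to prescribe the output of the line search.

\begin{lem}\label{l:clock}
Let $(\tau_n)$ be a $P$-periodic sequence in $\T$, with $P\ge2$, and let $\delta,M>0$. There exist a strongly convex function $\varphi\colon\R^P\to\R$ with Lipschitzian gradient and a nonconstant $P$-periodic sequence $(y_n)$ such that, with $y_n(\alpha)=y_n-\alpha\nabla\varphi(y_n)$, the following hold for every $n$.
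\begin{enumerate}
\item\label{l:k1} The map $y\mapsto y-\tau_n\nabla\varphi(y-\tau_n\nabla\varphi(y))$ sends $y_n$ to $y_{n+1}$ and is a strict contraction near $y_n$.
\item\label{l:k2} $\tau_n\|\nabla\varphi(y_n)\|\le2\delta$, $\tau_n\|\nabla\varphi(y_n(\tau_n))-\nabla\varphi(y_n)\|\le2\delta$, and $|\varphi(y_n(\tau_n))-\varphi(y_n)|\le\delta^2/\tau$.
\item\label{l:k3} $\alpha\|\nabla\varphi(y_n(\alpha))-\nabla\varphi(y_n)\|\ge M$ for every $\alpha\in\T$ with $\alpha>\tau_n$.
\end{enumerate}
\end{lem}

The following theorem is our main result. Its assumption on small step-sizes is weaker than \eqref{e:low}, so it also applies to purely primal tests.

\begin{teo}\label{teo:cycle}
Let $\Lambda>0$ and $\beta\in\left]0,+\infty\right]$. Let $\Phi$ be a test such that, for some $\varepsilon>0$ and all sufficiently small $\alpha\in\T$, $\Phi_\alpha(s,t,r)\ge\varepsilon s^2$ on $\Omega$. Suppose that
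\begin{equation}\label{e:viol}
\Phi_{\bar\alpha}(s,t,r)>\max\{0,\Phi^\star_{\bar\alpha}(s,t,r)\}\quad\text{for some }\bar\alpha\in\T\text{ and some }(s,t,r)\in\Omega.
\end{equation}
Then there is a finite-dimensional instance of Problem~\ref{pro:main} with the following properties.
\begin{enumerate}
\item\label{t:c1} $X=\Hi$, $\|L\|=\Lambda$, and $C$ is linear and $\beta$-cocoercive. The operators $A$, $B$, and $D$ are everywhere defined, monotone, and Lipschitzian, and $B$ and $D$ are strongly monotone.
\item\label{t:c2} Algorithm~\ref{algo} has a periodic orbit $(\bar{\bm x}_n)$ with nonconstant primal part, and $\bm x_n-\bar{\bm x}_n\to0$ for every $\bm x_0$ in a neighborhood of $\bar{\bm x}_0$.
\end{enumerate}
\end{teo}

\begin{proof}
Multiply $A$, $B^{-1}$, $C$, $D$, and $L$ by $\bar\alpha$, and divide all the step-sizes by $\bar\alpha$. This leaves \eqref{e:trial} unchanged. It replaces $(\Lambda,\beta)$ by $(\bar\alpha\Lambda,\beta/\bar\alpha)$ and the test by $\Phi_{\bar\alpha\alpha}(s,t/\bar\alpha,r)$, and it preserves the hypotheses. We may thus assume that $\bar\alpha=1$. By continuity, we may also assume that $s,t,r>0$.

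Choose $\mu>0$ such that $\Phi^\star_1(s,t,r)<\mu^2s^2<\Phi_1(s,t,r)$, and set
\[
\ell=t/s\le\Lambda,\qquad\kappa=1/(2\beta),\qquad\nu=\kappa+\ell^2+\mu^2-1.
\]
Then $\nu s^2>r^2$. Apply Lemma~\ref{l:cycle} with $\eta_0$ so small that
\begin{equation}\label{e:acc}
\mu^2\|d_n\|^2<\Phi_1\big(\|d_n\|,\ell\|d_n\|,\|w_n-q_n\|\big).
\end{equation}
In Steps 1--3, the index $n$ is taken modulo $N$ and counts only the steps of size $1$.

\emph{Step 1: the long steps.} Let $\Hi_1=\E\times\E$ and $\G=\E_{\mathbb C}$, and define
\[
L(p,p')=\ell p,\qquad C(p,p')=\big(\kappa(p-Sp),0\big),\qquad D_0(p,p')=(-\mu p',\mu p).
\]
Since $S$ is orthogonal, $\id-S$ is $1/2$-cocoercive, so $C$ is $\beta$-cocoercive. The operator $D_0$ is skew. Set
\begin{gather*}
x_n=(p_n,-\mu p_n),\qquad z_n=(p_{n+1},-\mu p_n),\\
a_n=x_n-z_n-L^*q_n-Cx_n-D_0x_n,\qquad b_n=w_n-q_n+Lx_n.
\end{gather*}
Then $z_n-x_n=(d_n,0)$ and
\begin{equation}\label{e:next}
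x_{n+1}-x_n=(\id-D_0)(z_n-x_n).
\end{equation}
Moreover, $a_n+D_0z_n=((\kappa-1)d_n-\ell q_n,\,\mu d_n)$. Since $\Delta p+\Delta d=S\Delta p$, we have $\scal{\Delta d}{\Delta p}=-\|\Delta d\|^2/2$. Therefore
\[
2\scal{\Delta a}{\Delta z}=(\kappa-1+\mu^2)\|\Delta d\|^2-2\ell\scal{\Delta q}{\Delta p+\Delta d}.
\]
Lemma~\ref{l:cycle}\ref{l:c2} now gives $\scal{\Delta a}{\Delta z}>0$ and $\scal{\Delta b}{\Delta q}>0$. In particular, the points $z_n=(Sp_n,-\mu p_n)$ are pairwise distinct. Hence so are the $p_n$, and so are the $2N$ points $x_n$ and $z_n$.

By Lemma~\ref{l:ext}, there is a strongly monotone Lipschitzian operator $A_0$ with $A_0z_n=a_n$. We may also require that
\begin{equation}\label{e:nz}
(A_0+C+D_0)x_n+L^*q_{n,j}\ne0\qquad(0\le j<m).
\end{equation}
Indeed, the pairs $(z_n,a_n)$ and $(x_n,A_0x_n)$ remain strictly monotone after a small change of the values $A_0x_n$, and Lemma~\ref{l:ext} can be applied again.

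\emph{Step 2: closing the orbit.} Let $h\in\T$ be small and set $D=D_0+h\,\id$. All the estimates below are for $h\to0$, with the preceding objects fixed. Put $x_{n,0}=x_n$. For $j=0,\ldots,m-1$, let $(x_{n,j+1},z_{n,j})$ be the solution $(x,z)$ to
\[
x=x_{n,j}+h(A_0z+Dz+Cx+L^*q_{n,j}),\qquad z=x_{n,j}+h(Dz-Dx).
\]
It exists by the contraction principle, and all these points equal $x_n+O(h)$. Subtracting the two equations gives
\begin{equation}\label{e:short}
x_{n,j+1}-z_{n,j}=h\big(A_0z_{n,j}+L^*q_{n,j}+Cx_{n,j+1}+Dx_{n,j+1}\big).
\end{equation}
Next, define
\begin{align*}
\hat z_n&=x_n+(\id-D)^{-1}(x_{n+1,m}-x_n),&\hat a_n&=x_n-\hat z_n-L^*q_n-Cx_n-Dx_n,\\
w_{n+1,m}&=q_n+L(\hat z_n-x_n),&w_{n,j}&=q_{n,j}+hL(z_{n,j}-x_{n,j+1})\quad(j<m).
\end{align*}
By \eqref{e:next}, $(\hat z_n,\hat a_n)=(z_n,a_n)+O(h)$. By Lemma~\ref{l:cycle}\ref{l:c3}, $w_{n,j}=\omega^jw_n+O(h)$ for $0\le j\le m$. Finally, set
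\begin{align*}
\hat b_n&=w_{n,0}-q_n+Lx_n=b_n+O(h),\\
b_{n,j}&=h^{-1}(w_{n,j+1}-q_{n,j})+Lx_{n,j+1}=h^{-1}(\omega-1)q_{n,j}+O(1)\quad(j<m),
\end{align*}
and consider the finite sets
\[
\mathcal A=\{(\hat z_n,\hat a_n)\}\cup\{(z_{n,j},A_0z_{n,j})\},\qquad\mathcal B=\{(q_n,\hat b_n)\}\cup\{(q_{n,j},b_{n,j})\}.
\]
Suppose that $A$ and $B$ are maximally monotone, $\mathcal A\subset\gra A$, and $\mathcal B\subset\gra B^{-1}$. Then, with $X=\Hi_1$, these definitions say exactly that
\begin{equation}\label{e:orbit}
T_1(x_{n,0},w_{n,0})=(x_{n+1,m},w_{n+1,m}),\qquad T_h(x_{n,j+1},w_{n,j+1})=(x_{n,j},w_{n,j}),
\end{equation}
with trial points $(\hat z_n,q_n)$ and $(z_{n,j},q_{n,j})$, respectively. This is an orbit of period $P=N(m+1)$.

\emph{Step 3: monotonicity and acceptance.} We claim that $\mathcal A$ and $\mathcal B$ are strictly monotone for small $h$. The pairs $(z_{n,j},A_0z_{n,j})$ lie in $\gra A_0$, which is strictly monotone. A pair $(\hat z_n,\hat a_n)$ and any other element of $\mathcal A$ converge to two distinct elements of $\gra A_0$. This proves the claim for $\mathcal A$. For $\mathcal B$, we have
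\begin{align*}
\scal{\hat b_n-\hat b_{n'}}{q_n-q_{n'}}&\to\scal{\Delta b}{\Delta q},\\
h\scal{b_{n,j}-b_{n',j'}}{q_{n,j}-q_{n',j'}}&\to(\re\omega-1)\|q_{n,j}-q_{n',j'}\|^2,\\
h\scal{b_{n,j}-\hat b_{n'}}{q_{n,j}-q_{n'}}&\to\scal{(\omega-1)q_{n,j}}{q_{n,j}-q_{n'}}.
\end{align*}
For distinct elements, these limits are positive by Step 1 and Lemma~\ref{l:cycle}\ref{l:c3}.

We also claim that, for small $h$, every step in \eqref{e:orbit} passes the test strictly. For a long step, $v\to(d_n,0)$, $R\to w_n-q_n$, and $e\to(0,\mu d_n)$, so \eqref{e:acc} applies. For a short step, $v\ne0$ by \eqref{e:nz} and \eqref{e:short}, and $\|e\|^2\le h^2(\mu+h)^2\|v\|^2<\varepsilon\|v\|^2$. We fix $h$ such that both claims hold.

\emph{Step 4: stabilization.} Add one coordinate to each of $\Hi_1$ and $\G$. Let $L$ act between them as multiplication by $\Lambda$, and extend $C$ and all the above vectors by zero. Now $\|L\|=\Lambda$. Let $\mathcal D$ consist of the pairs $(y,Dy)$, extended by zero, where $y$ is one of the points $x_{n,j}$, $z_{n,j}$, $\hat z_n$. This set is strictly monotone because $D_0+h\,\id$ is strongly monotone.

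Given $\sigma>0$, apply Lemma~\ref{l:ext} to $\mathcal A$, $\mathcal B$, and $\mathcal D$, with slopes $\sigma$, $\sigma$, and $1/\sigma$. Call the resulting operators $A$, $B^{-1}$, and $D$. They still produce the orbit \eqref{e:orbit}, with the same trials. Near each point of the orbit, the corresponding map $T_\alpha$ is affine. Its linear part sends $(x',w')$ to
\[
\Big(z'-\frac\alpha\sigma(z'-x'),\ q'+\alpha L(z'-x')\Big),\quad\text{where}\quad q'=\frac{w'+\alpha Lx'}{1+\alpha\sigma},\quad z'=\frac{x'-\alpha(L^*q'+Cx'+x'/\sigma)}{1+\alpha\sigma}.
\]
As $\sigma\to+\infty$, this tends to the map $(x',w')\mapsto(0,-\alpha Lx')$, and the product of any two such limits is zero. We fix $\sigma$ so large that the composition over one period is a strict contraction near its fixed point.

\emph{Step 5: selection of the step-sizes.} Apply Lemma~\ref{l:clock} to the $P$-periodic sequence $(\tau_n)$ of step-sizes in \eqref{e:orbit}. Let $X=\Hi=\Hi_1\times\R^P$. On the new factor, let $A$, $C$, and $L$ vanish and let $D$ act as $\nabla\varphi$. Property \ref{t:c1} holds, since the inverse of a strongly monotone Lipschitzian operator is of the same kind. The operator $\bm A$ is strongly monotone and Lipschitzian, so $\bm Z$ is a singleton.

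The map $T_{\tau_n}$ acts on the new factor independently, as in Lemma~\ref{l:clock}\ref{l:k1}. Consider the product of the orbit \eqref{e:orbit} with $(y_n)$. In the trial with step-size $\tau_n$, the new components of $v$ and $e$ have norms at most $2\delta$. Hence, for small $\delta$ and every $M$, this trial is still strictly accepted. Fix such a $\delta$. In the finitely many trials with $\alpha>\tau_n$, the arguments of $\Phi_\alpha$ are bounded independently of $M$ by Lemma~\ref{l:clock}\ref{l:k2}, whereas $\|e\|\ge M$. For large $M$, all of them are strictly rejected.

By continuity, Line Search~\ref{ls} returns $\tau_n$ on a whole neighborhood of the $n$th point of the product orbit. The map over one period is a strict contraction near its fixed point, and $(y_n)$ is nonconstant. This proves \ref{t:c2}.
\end{proof}

We can now identify the exact range of $\tau$ for the method of \cite{ABGR} in finite dimensions.

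\begin{teo}\label{teo:iff}
Let $\Lambda>0$, $\beta\in\left]0,+\infty\right]$, $\theta,\gamma\in\oo{0,1}$, and $\tau>0$. For Algorithm~\ref{algo} with the test \eqref{e:test}, the following are equivalent.
\begin{enumerate}
\item\label{t:i1} $\theta^2+\tau/(2\beta)+\tau^2\Lambda^2\le1$, that is, $\tau\le\chi(\theta)$.
\item\label{t:i2} For every finite-dimensional instance of Problem~\ref{pro:main} with this $\beta$ and with $\|L\|=\Lambda$ which satisfies \ref{H1}, and for every initial point, $(x_n,q_n)$ converges to a point of $\bm Z$.
\end{enumerate}
\end{teo}

\begin{proof}
If $\tau>\chi(\theta)$, then \eqref{e:viol} holds with $\bar\alpha=\tau$ and $(s,t,r)=(1,\Lambda,0)$, so \ref{t:i2} fails by Theorem~\ref{teo:cycle}. If $\tau<\chi(\theta)$, Theorem~\ref{teo:conv} applies.

Let $\tau=\chi(\theta)$. We use the notation of Proposition~\ref{p:des}, indexed by $n$. By \eqref{e:test} and \eqref{e:chi},
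\begin{equation}\label{e:crit}
\Gamma_n\ge(\tau^2-\tau_n^2)\Lambda^2\|v_n\|^2+\tau_n^2\big(\Lambda^2\|v_n\|^2-\|Lv_n\|^2\big)+(1-\theta^2)\|R_n\|^2,
\end{equation}
and the three terms are nonnegative. By Proposition~\ref{p:des}\ref{p:des3}, $(\bm x_n)$ is Fej\'er monotone, $\Gamma_n\to0$, and $\bm x_{n+1}-\bm x_n^+\to0$. In particular, $R_n\to0$. If $\liminf\|v_n\|=0$, Proposition~\ref{p:clu} provides a cluster point in $\bm Z$, and Fej\'er monotonicity yields convergence. It remains to exclude that $\|v_n\|\ge c>0$ for all large $n$.

In that case, \eqref{e:crit} shows that $\tau_n=\tau$ for large $n$. It also gives $L^*Lv_n-\Lambda^2v_n\to0$, because $\Lambda^2\id-L^*L$ is positive semidefinite. Since $x_{n+1}-x_n=v_n-e_n+o(1)$ and $\|e_n\|\le\theta\|v_n\|+o(1)$, the sequences $(v_n)$, $(\bm z_n)$, and $(b_n)$ are bounded. Moreover,
\[
b_{n+1}-b_n=L(v_n-e_n)+o(1)\quad\text{and}\quad q_{n+1}-q_n=\tau Lv_n+o(1).
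\]
Set $G(i,j)=\scal{b_i-b_j}{q_i-q_j}\ge0$. We obtain
\[
G(n,n+1)=\tau\Lambda^2\scal{v_n-e_n}{v_n}+o(1)\ge\tau\Lambda^2(1-\theta)c^2+o(1).
\]
After discarding finitely many terms, we have $\tau_n=\tau$ and $G(n,n+1)\ge2\eta>0$ for every $n$. Since the dimension is finite, we can divide $\N$ into finitely many classes, say $k$, on each of which $(b_n,q_n)$ varies so little that $G(i,j+1)\ge\eta$ whenever $i$ and $j$ are in the same class. At least $(N-1)^2/k$ pairs in $\{0,\ldots,N-2\}^2$ are of this kind. Thus
\begin{equation}\label{e:pos}
\liminf_{N\to\infty}\frac1{N^2}\sum_{i,j<N}G(i,j)\ge\frac\eta k>0.
\end{equation}

On the other hand, let $N$ run along a subsequence such that $N^{-1}\sum_{n<N}\bm z_n\to\bar{\bm z}=(\bar z,\bar q)$. Average Proposition~\ref{p:des}\ref{p:des2} over $n<N$ and use $\bm x_{n+1}-\bm x_n^+\to0$. For every $(\bm y,\bm y^*)\in\gra\bm A$, this gives
\[
0\le\limsup_N\frac1N\sum_{n<N}\scal{b_n-u^*-Ly}{q_n-u}\le\scal{\bm y^*}{\bm y-\bar{\bm z}}.
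\]
By maximality, $0\in\bm A\bar{\bm z}$. We may therefore take $(\bm y,\bm y^*)=(\bar{\bm z},0)$, which yields $N^{-1}\sum_{n<N}\scal{b_n-L\bar z}{q_n-\bar q}\to0$. Let $\bar b_N$ and $\bar q_N$ be the averages of $b_n$ and $q_n$ over $n<N$. Then
\[
\frac1{N^2}\sum_{i,j<N}G(i,j)=\frac2N\sum_{n<N}\scal{b_n-L\bar z}{q_n-\bar q}-2\scal{\bar b_N-L\bar z}{\bar q_N-\bar q}\to0,
\]
which contradicts \eqref{e:pos}.
\end{proof}

\begin{rem}
Let $\Lambda>0$.
\begin{enumerate}
\item Consider the tests which satisfy \eqref{e:low} and converge on every instance satisfying \ref{H1} and \ref{H2}. By Remark~\ref{r:best} and Theorem~\ref{teo:cycle}, the pointwise supremum of their positive parts is exactly $\max\{0,\Phi^\star\}$.
\item Examples 3.2 and 3.9 of \cite{ABGR} show that the dual term in \eqref{e:test} cannot be removed. Theorem~\ref{teo:cycle} limits it from above. If $\Phi_\alpha(s,t,r)=\theta^2s^2+\lambda r^2$ with $\lambda>1$, then \eqref{e:viol} holds at $(0,0,1)$, so attracting cycles exist for every $\tau>0$. For $\lambda\in\oo{0,1}$ and $\tau<\chi(\theta)$, Theorem~\ref{teo:conv} applies.
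\item The instances of Theorem~\ref{teo:cycle} satisfy \ref{H1} and \ref{H2}, and the step-sizes along the cycle are bounded away from zero. For the test \eqref{e:test}, the only hypothesis of \cite[Theorem~3.7]{ABGR} that they violate is the bound on $\tau$.
\end{enumerate}
\end{rem}

\section{Application to convex optimization problems}\label{sec:opt}

The operators in Theorem~\ref{teo:cycle} need not be subdifferentials, whereas the $4/3$ results cited in the introduction concern optimization. We therefore examine the following class, studied in \cite[Section~4]{ABGR}.

\begin{pro}\label{pro:opt}
Let $K$ be a closed convex cone in a real Hilbert space $\mathcal K$. Let $f$, $g$, and $\psi$ be proper lower semicontinuous convex functions on $\Hi$, $\G$, and $\mathcal K$, with $\psi$ being $K$-nondecreasing. Let $h$ be convex with a $\beta^{-1}$-Lipschitzian gradient, let $d\colon\Hi\to\mathcal K$ be $K$-convex and continuously differentiable, and let $L\colon\Hi\to\G$ be linear and bounded. Suppose that $0$ is in the strong relative interior of both $L(\dom f)-\dom g$ and $d(\dom f\cap L^{-1}(\dom g))-\dom\psi+K$. Find a minimizer, assumed to exist, of
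\[
f+g\circ L+h+\psi\circ d.
\]
\end{pro}

Algorithm~4.3 of \cite{ABGR} is Algorithm~\ref{algo} with the test \eqref{e:test}, applied in $\Hi\times\mathcal K$ to
\begin{equation}\label{e:ops}
\begin{gathered}
A=\partial f\times\partial\psi^*,\qquad B=\partial g,\qquad X=\overline{\dom}f\times\overline{\dom}\,\psi^*,\\
C(x,\zeta)=(\nabla h(x),0),\qquad D(x,\zeta)=\big([\nabla d(x)]^*\zeta,-d(x)\big),
\end{gathered}
\end{equation}
and to the linear operator $(x,\zeta)\mapsto Lx$. The proof of \cite[Theorem~4.4]{ABGR} shows that this is an instance of Problem~\ref{pro:main} satisfying \ref{H1}. When $h=0$, we have $\chi(\theta)=\sqrt{1-\theta^2}/\|L\|$, and Theorem~\ref{teo:iff} gives convergence in finite dimensions up to and including this value. No larger value is possible.

\begin{teo}\label{teo:opt}
Let $\Lambda>0$, let $\theta,\gamma\in\oo{0,1}$, and let $\tau>\sqrt{1-\theta^2}/\Lambda$. There are a finite-dimensional instance of Problem~\ref{pro:opt}, with $f=h=0$, $\|L\|=\Lambda$, and $\nabla d$ Lipschitzian, and an initial point for which the primal iterates of \cite[Algorithm~4.3]{ABGR} are periodic and nonconstant.
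\end{teo}

\begin{proof}
Choose $c$ with $\sqrt{1-\theta^2}<c<\min\{1,\tau\Lambda\}$, and set $c'=\sqrt{1-c^2}<\theta$. The number $\rho\in\oo{0,\Lambda/c}$ and the strongly convex function $\varphi$ on $\R^P$ will be chosen below. For $(\xi,\xi',y)\in\R\times\R\times\R^P$, let
\[
L(\xi,\xi',y)=(c\rho\xi,\Lambda\xi'),\qquad d(\xi,\xi',y)=(c'\rho\xi,\varphi(y)).
\]
Let $g=\iota_{\{0\}}$, $K=\{0\}\times\left[0,+\infty\right[$, and $\psi(t_1,t_2)=\iota_{\{0\}}(t_1)+t_2$. The problem is to minimize $\varphi(y)$ subject to $\xi=\xi'=0$. The two sets in the qualification conditions are the subspaces $\R^2$ and $\{0\}\times\R$, so all the assumptions of Problem~\ref{pro:opt} hold.

Since $\psi^*=\iota_{\R\times\{1\}}$, we have $\zeta_2=1$ in every iterate and trial point. We start $\xi'$ and the second coordinate of $w$ at zero, where they remain. For a given step-size $\alpha$, the variable $y$ is sent to $y-\alpha\nabla\varphi(y-\alpha\nabla\varphi(y))$. Let $(\zeta_1,w_1)=(c'p,cp)$ with $p\in\R$, where $w_1$ is the first coordinate of $w$, and set $a=\alpha\rho$. By \eqref{e:trial}, the trial in the variables $(\xi,\zeta_1,w_1)$ satisfies
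\begin{equation}\label{e:lin}
v=(-c^2a^2\xi-ap,\ c'a\xi),\qquad R=-ca\xi,\qquad\|e\|=c'a\|v\|.
\end{equation}
The form of $(\zeta_1,w_1)$ is preserved, and $(\xi,p)$ is multiplied by
\[
U(a)=\begin{pmatrix}1-a^2&-a\\a(1-c^2a^2)&1-a^2\end{pmatrix}.
\]
Expanding the squares gives
\[
\|(\xi,p)\|^2-\|U(a)(\xi,p)\|^2=(1-a^2)(c^2a^2\xi+ap)^2+a^2(1-c'^4a^2)\xi^2.
\]
Hence $\|U(a)\|<1$ for $0<a<1$ and, taking $\xi=0$, $\|U(a)\|>1$ for $a>1$. The matrix $U(1)$ has positive determinant and singular values $1$ and $1-c^2$. We can therefore choose $a_1>1$ such that $ca_1<\tau\Lambda$, $c'a_1<\theta$, $\det U(a_1)>0$, and the singular values of $U(a_1)$ satisfy $\sigma_1>1>\sigma_2$.

Write the polar decomposition as $U(a_1)=Q_{-t}W$, where $Q_t$ is the rotation of angle $t$ and $t\in\left]0,2\pi\right]$. Let $m_k=\lceil t/(\gamma^ka_1)\rceil$ and
\[
\Pi_k(a)=U(\gamma^ka)^{m_k}U(a).
\]
Since $U(a)=Q_a+O(a^2)$ as $a\to0$, we have $\Pi_k(a_1)\to W$. Moreover, $\det(\id-W)=(1-\sigma_1)(1-\sigma_2)<0$. Fix $k$ such that $\det(\id-\Pi_k(a_1))<0$. For $0<a<1$, we have $\|\Pi_k(a)\|<1$, so $\det(\id-\Pi_k(a))>0$. Thus $\Pi_k(a_0)$ has a nonzero fixed vector for some $a_0\in\oo{0,a_1}$. Set $\rho=a_0/\tau$.

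We have obtained an orbit of period $P=m_k+1$, made of one step of size $\tau$ and $m_k$ steps of size $\tau\gamma^k$. Along it $(\xi,p)\ne0$, so $v\ne0$ by \eqref{e:lin}. Since $c'a_0<\theta$, each of these steps satisfies \eqref{e:test} strictly in the variables $(\xi,\zeta_1,w_1)$.

Finally, take $\varphi$ and $(y_n)$ from Lemma~\ref{l:clock} for this sequence $(\tau_n)$ of step-sizes. In the trial with step-size $\tau_n$, the variables $y$ and $\zeta_2$ add at most $4\delta^2+\delta^4$ to $\|e\|^2$. Hence this trial is accepted if $\delta$ is small. For $\alpha>\tau_n$, the right-hand side of \eqref{e:test} is bounded independently of $M$, while $\|e\|\ge M$. These trials are rejected if $M$ is large. The algorithm therefore follows the periodic orbit, whose component $(y_n)$ is nonconstant.
\end{proof}

\begin{rem}
The tomography experiments of \cite{ABGR} have $h=0$ and, after a rescaling of $L$, use $\tau=0.99\,\chi(\theta)$. By Theorem~\ref{teo:opt}, for the search restarted from $\tau$, no convergence guarantee on this class of problems is possible if the factor $0.99$ is replaced by a number larger than $1$.
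\end{rem}

\section{Conclusion}\label{sec:con}

For a nonzero linear operator and tests of the form \eqref{e:gentest} satisfying \eqref{e:low}, the one-step Fej\'er estimate marks the true limit of the primal-dual line search. Any test which goes beyond it admits an attracting cycle on a strongly monotone Lipschitzian problem. In particular, the bound $\chi(\theta)$ of \cite{ABGR} is optimal, and it is itself admissible in finite dimensions under \ref{H1}.

The dimension and the Lipschitz constants of our examples depend on the test. The results do not cover warm-started searches, which cannot jump from very short steps to long ones, or tests which use inner products between the residuals. We also leave open the case $\tau=\chi(\theta)$ in infinite dimensions and the exact threshold for Problem~\ref{pro:opt} when $h\ne0$.

\appendix
\section{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{l:cycle}]
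Write $R_n=w_n-q_n$, and let $g$ and $g'$ be the two quantities in \ref{l:c2}. Whenever $q_n+\ell d_n=\omega^mw_{n+1}$, we have $\|\Delta q+\ell\Delta d\|=|\omega|^m\|\Delta w\|$. Expanding the squares then gives
\begin{equation}\label{e:id}
g'=\nu\|\Delta d\|^2-\|\Delta R\|^2-2g-(|\omega|^{2m}-1)\|\Delta w\|^2.
\end{equation}

\emph{Case 1: $r\ge\ell s$.} Take $m=0$ and $\omega=2$. Identify $\E=\R^2$ with $\mathbb C$, and let $S$ be multiplication by $\lambda=\exp(2\pi i/N)$. Set $g_0=(\nu s^2-r^2)/4>0$. For large $N$, there is $R_0\in\mathbb C$ such that
\[
|R_0|=r\quad\text{and}\quad\re R_0=\ell s-\frac{|\lambda-1|^2}{\ell s}\Big(g_0+\frac{r^2}2\Big).
\]
Let $p_0=s/(\lambda-1)$, $w_0=(\ell s-R_0)/(\lambda-1)$, and $q_0=w_0-R_0$. Then $d_0=s$ and $q_0+\ell d_0=\lambda w_0$, which gives \ref{l:c1} and \ref{l:c3}. Furthermore,
\[
\scal{R_0+\ell p_0}{q_0}=\frac{\scal{\ell s+(\lambda-1)R_0}{\ell s-\lambda R_0}}{|\lambda-1|^2}=\frac{\ell s(\ell s-\re R_0)}{|\lambda-1|^2}-\frac{r^2}2=g_0.
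\]
Hence $g=|\lambda^n-\lambda^{n'}|^2g_0>0$, and \eqref{e:id} gives $g'=2g>0$.

\emph{Case 2: $r<\ell s$.} Choose $a,b>0$ with $2b^2=r^2$ and $2(a^2+b^2)=\ell^2s^2$. For a small $\eta>0$, set $c=1-2\eta$ and $\rho=1+\eta$. Let $V\subset\R^N$ be the subspace of vectors whose coordinates sum to zero, and let $\epsilon_n$ be the projection onto $V$ of the $n$th basis vector, with indices modulo $N$. Thus $\|\epsilon_n\|^2=1-1/N$ and, for $n\not\equiv n'$, $\scal{\epsilon_n}{\epsilon_{n'}}=-1/N$ and $\|\Delta\epsilon\|^2=2$. The cyclic shift $S$ sends $\epsilon_n$ to $\epsilon_{n+1}$, and $S-\id$ is invertible on $V$. Let $S$ act on both factors of $\E=V\times V$, and define
\begin{gather*}
u_n=c\epsilon_n+\rho\epsilon_{n+1},\qquad U_n=(S-\id)^{-1}u_n,\\
p_n=-\ell^{-1}(aU_n,bU_n),\qquad q_n=(ca\epsilon_n,0),\qquad w_n=(a\epsilon_n,bu_{n-1}/\rho).
\end{gather*}
Then
\[
\ell d_n=-(au_n,bu_n),\qquad R_n=(2\eta a\epsilon_n,bu_{n-1}/\rho),\qquad q_n+\ell d_n=-\rho w_{n+1}.
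\]
For an integer $m\ge3$, set $\omega=\rho^{1/m}\exp(i\pi/m)$, so that $\omega^m=-\rho$. We choose $\eta$, $m$, and $N$ in this order.

With $f=(S-\id)^{-1}\Delta\epsilon$, we have
\[
\scal{\Delta U}{\Delta\epsilon}=\scal{cf+\rho Sf}{Sf-f}=\frac{\rho-c}2\|\Delta\epsilon\|^2=3\eta.
\]
Therefore $g=ca^2(4\eta-3\eta)=ca^2\eta>0$. Next, $\|\Delta u\|^2$ equals $2+O(\eta)$ or $4+O(\eta)$, and \eqref{e:id} gives
\[
g'=\tfrac12(\nu s^2-r^2)\|\Delta u\|^2+O(\eta).
\]
These estimates are uniform in $N\ge3$, $m$, $n$, and $n'$, so \ref{l:c2} holds for small $\eta$. Since $\|u_n\|^2=2+O(\eta)+O(1/N)$, \ref{l:c1} holds for small $\eta$ and all large $N$. Fix such an $\eta$.

Since $\cos^m(\pi/m)\to1$, we can fix $m$ with $\rho\cos^m(\pi/m)>1$, that is, $\re\omega>1$. The $w_n$ are pairwise distinct and have the same positive norm, and $|\omega|>1$. Hence the $q_{n,j}$ are pairwise distinct. For $0\le j<m$,
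\[
\scal{(\omega-1)q_{n,j}}{q_{n,j}-q_{n'}}=k_j\|w_n\|^2-k_j'\scal{w_n}{q_{n'}},
\]
where $k_j=(\re\omega-1)|\omega|^{2j}>0$ and
\[
k_j'=(\re\omega-1)\re(\omega^j)-\im\omega\,\im(\omega^j)\le k_j.
\]
If $n\equiv n'$, then $0\le\scal{w_n}{q_n}=ca^2\|\epsilon_n\|^2<\|w_n\|^2$, and the expression is positive. Otherwise, $\scal{w_n}{q_{n'}}=-ca^2/N$ and $\|w_n\|^2\ge a^2(1-1/N)$, so it is positive for large $N$. This proves \ref{l:c3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:clock}]
Replacing $\varphi$ by $\delta^2\varphi(\cdot/\delta)$ and $y_n$ by $\delta y_n$, it suffices to treat $\delta=1$ with $M$ arbitrary. Let $(y_n)$ be the canonical basis of $\R^P$, with indices modulo $P$. Choose $b\in\oo{0,1}$ such that $1+b>2\gamma$ and $1-b<\min_n\tau_n/(2\tau)$, and set $y_n'=-by_{n+1}$. Assign to these $2P$ points the values and slopes
\[
c(y_n)=0,\qquad g(y_n)=\frac{y_n+by_{n+1}}{\tau_n},\qquad c(y_n')=-\frac1{2\tau},\qquad g(y_n')=\frac{y_n-y_{n+1}}{\tau_n}.
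\]
Let $(p,p')$ be a pair of distinct points of the form $(y_n,y_k)$, $(y_n,y_k')$, $(y_n',y_k)$, or $(y_n',y_k')$. Then $\tau_n\scal{g(p)}{p'-p}$ is at most $b-1$, $-1$, $1-b$, or $-b$, respectively. In each case, $c(p)+\scal{g(p)}{p'-p}<c(p')$. Hence, for small $\sigma\in\oo{0,1/\tau}$, the function
\[
\varphi_0(y)=\max_p\Big(c(p)+\scal{g(p)}{y-p}+\frac\sigma2\|y-p\|^2\Big)
\]
coincides near each of the $2P$ points with the corresponding term. The function $\varphi_0-\sigma\|\cdot\|^2/2$ is a maximum of finitely many affine functions. Convolve it with a smooth even probability density of small support, and add back $\sigma\|\cdot\|^2/2$. The result $\varphi_1$ is strongly convex, has a Lipschitzian gradient, and equals $\varphi_0$ near those points.

Let $Q$ be a closed $\ell^1$-ball centered at $0$ with radius in $\oo{1,(1+b)/\gamma-1}$, and set $\varphi=\varphi_1+(\lambda/2)\operatorname{dist}(\cdot,Q)^2$ with $\lambda>0$. The added term vanishes near the $2P$ points. Thus $y_n(\tau_n)=y_n'$ and $y_n-\tau_n\nabla\varphi(y_n')=y_{n+1}$. Near $y_n$, the map in \ref{l:k1} is affine with linear part $(1-\tau_n\sigma+\tau_n^2\sigma^2)\id$. This proves \ref{l:k1}, and \ref{l:k2} is read from the assigned values and slopes.

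If $\alpha\in\T$ and $\alpha>\tau_n$, then $\alpha/\tau_n\ge1/\gamma$ and
\[
\|y_n(\alpha)\|_1=(1+b)\alpha/\tau_n-1\ge(1+b)/\gamma-1.
\]
These finitely many points do not depend on $\lambda$ and lie outside $Q$. Since $\nabla\varphi=\nabla\varphi_1+\lambda(\id-P_Q)$, \ref{l:k3} holds for large $\lambda$.
\end{proof}

\end{document}
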